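\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{When the Obvious Difference-of-Submodular Decomposition Is the Smallest, with Applications to Weighted Secret Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The additive guarantee of Iyer and Bilmes for minimizing a difference between submodular functions depends on the size of the decomposition used. We study the smallest decomposition of a weighted threshold function, and more generally of a function $\varphi(w(X))$ of a positive modular function $w$. Suppose that each weight $1,\dots,W$ occurs at least twice, that the multiplicities are non-increasing, and that weight one occurs at least $3W$ more times than weight two. For thresholds and sigmoids that turn at distance $W(W+3)/2$ or more from the extreme values of $w$, we prove that splitting $\varphi$ into its concave and convex parts is exactly optimal among all decompositions. For non-extreme thresholds with independent real weights of finite mean and density of order $x^{\alpha-1}$ near zero, the optimal size is $\Theta(n^{1+1/(1+\alpha)})$ with high probability.

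Applied to mutual information, the first result shows that, under the same conditions, Shamir's weighted secret sharing scheme is exactly optimal among all perfect schemes, both in total share entropy and in randomness per bit of secret. In particular, an explicit weighted majority on $n$ parties needs shares of average size at least $n/25$ times the secret. To our knowledge, earlier lower bounds for weighted thresholds were at most of order $\sqrt n$.
\end{abstract}

\section{Introduction}

Let $V$ be a set of $n$ elements. We write $X+j$ and $X-j$ for adding and removing an element, and $g(j|X)=g(X+j)-g(X)$ for the gain of $j$. A function $g:2^V\to\mathbb R$ is submodular if $g(j|X)\ge g(j|Y)$ whenever $X\subseteq Y\subseteq V-j$. All our set functions vanish at $\emptyset$. A \emph{decomposition} of a set function $v$ is a pair $(f,g)$ of submodular functions with $v=f-g$. Decompositions always exist \cite{NB,IB}, but they are far from unique.

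We ask how small a decomposition can be. We measure size by the \emph{range} and the \emph{mass},
\begin{equation}\label{eq:size}
R(g)=g(V)-\sum_{j\in V}g(j|V-j),\qquad
M(g)=\sum_{j\in V}\bigl[g(j|\emptyset)-g(j|V-j)\bigr].
\end{equation}
Let $R^*(v)$ and $M^*(v)$ be their infima over all decompositions $(f,g)$ of $v$. Our functions have the form $v(X)=\varphi(w(X))$, where $w(X)=\sum_{j\in X}w(j)$ and all weights are positive. The main case is the threshold function $v_\tau$, $\tau>0$, which is $1$ if $w(X)\ge\tau$ and $0$ otherwise. Throughout, $T=w(V)$. The question arises in several places.

\begin{itemize}
\item \textbf{Additive guarantees:} The lower bound of \cite[Section 5.2]{IB} locates $\min_X v(X)$ within $R(g)$ using one submodular minimization. Hence $R^*(v)$ is the best guarantee that this method can give.

\item \textbf{Budgets and sigmoids:} The penalty for violating a knapsack constraint is a multiple of $v_\tau$, and a logistic unit with positive weights is a smooth version of it. The obvious decomposition writes $\varphi$ as a difference of concave functions. For integer data it is
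\begin{equation}\label{eq:obvious}
v_\tau(X)=\min\{w(X),\tau\}-\min\{w(X),\tau-1\}.
\end{equation}
Its size grows with the weights, although $v_\tau$ is bounded by one. One might hope that general submodular functions do better.

\item \textbf{Feature selection:} For features $(\xi_j)_{j\in V}$ and a class $C$, the objective used in \cite{IB} is $I(\xi_X;C)=H(\xi_X)-H(\xi_X|C)$. This is a decomposition. A lower bound on all decompositions therefore says how much entropy the features need in order to produce a given pattern of relevance.

\item \textbf{Secret sharing:} If that pattern is $H(C)\,v_\tau$, the features are the shares of a weighted threshold scheme with secret $C$. Shamir \cite{Sh} proposed giving party $j$ exactly $w(j)$ ordinary shares, and the entropies of his scheme are proportional to the two terms of \eqref{eq:obvious}. The question is then whether shares must grow in proportion to the weights.
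\end{itemize}

Narasimhan and Bilmes \cite{NB} proved the existence of decompositions, and Iyer and Bilmes \cite{IB} gave a construction that adds a large strictly submodular function. B\'erczi et al.\ \cite{BGILS} studied bounded and monotone decompositions. Wang, Wang and Yue \cite{WWY} found the least oscillation of $g$ when $v$ depends only on $|X|$, or on an atomless measure of $X$. They average over permutations, which reduces the problem to one dimension. That reduction is unavailable for unequal weights, and we will see that the one-dimensional decomposition can then fail to be optimal.

In secret sharing, Csirmaz \cite{Cs96,Cs97} proved lower bounds of order $n/\log n$ per party, relative to the secret, and showed that submodularity and monotonicity of entropy cannot give more than $n$. Williamson \cite{Wi} recently reached order $n$ per party with an access structure built from perfect matchings. A quadratic total for \emph{some} access structure is therefore already known. For weighted thresholds, the ideal structures have been classified \cite{BTW}, and quasi-polynomial shares always suffice \cite{BW}. The strongest lower bound that we know for this class is due to Csirmaz, Mat\'u\v s and Padr\'o \cite[Theorems 4.3 and 5.1]{CMP}. For two weights $1$ and $W$, with $\ell$ types of minimal qualified sets each containing a party of weight one, they show that the optimal size of the largest share is $1+(\ell-1)(W-1)/(\ell+W-2)$. Such a structure has at least $(\ell-1)W$ parties, so this quantity is $O(\sqrt n)$.

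Section~\ref{sec:prelim} collects basic facts, and Section~\ref{sec:canon} reviews the one-dimensional decomposition. Section~\ref{sec:exact} contains our main theorem. It states that this decomposition has exactly the least mass when the integer weights have non-increasing multiplicities of at least two, enough elements have weight one, and the turning points of $\varphi$ are separated and not extreme. With one turning point and slightly more elements of weight one, it also has the least range. Weights as large as $n/5$ are allowed. Section~\ref{sec:real} gives another decomposition for arbitrary positive weights, and proves it optimal up to a constant factor for a class of random weights. Section~\ref{sec:ss} derives the consequences for secret sharing.

Our lower bounds follow gains along a chain of sets, as in \cite{Cs97}. At each step we compare the sets just below the chain with those just above it, using a matching that changes from step to step. A family of matchings is also central to \cite{Wi}, where it is part of the definition of the access structure. Here the matchings are cyclic shifts supplied by the weights, and for integer weights they give the exact optimum.

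\section{Range, Mass and Critical Triples}\label{sec:prelim}

The quantities in \eqref{eq:size} make sense for every set function. They are linear, vanish on modular functions, and are unchanged by permutations of $V$. For submodular $g$, put
\[
g'(X)=g(X)-\sum_{j\in X}g(j|V-j).
\]
This is the totally normalized part of $g$ \cite{Cu}. It is submodular and non-decreasing, with $R(g)=g'(V)$ and $M(g)=\sum_jg'(\{j\})$. In particular $0\le R(g)\le M(g)$.

If $(f,g)$ decomposes $v$, then $v+g'$ is submodular and
\begin{equation}\label{eq:additive}
\min_X\,(v+g')(X)-R(g)\ \le\ \min_Xv(X)\ \le\ \min_X\,(v+g')(X).
\end{equation}
The left inequality is the bound of \cite{IB} mentioned above.

For distinct $a,b\notin X$, define
\[
D_g(X,a,b)=g(X+a)+g(X+b)-g(X)-g(X+a+b).
\]
Recall that $g$ is submodular if and only if $D_g\ge0$ everywhere. Call $(X,a,b)$ \emph{critical} if $w(X+a)<\tau$, $w(X+b)<\tau$ and $w(X+a+b)\ge\tau$.

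\begin{lemma}\label{lem:crit}
Let $g$ be submodular. Then $v_\tau+g$ is submodular if and only if $D_g\ge1$ on every critical triple.
\end{lemma}
\begin{proof}
If $v_\tau(X+a)=1$, then $D_{v_\tau}(X,a,b)=v_\tau(X+b)-v_\tau(X)\ge0$, and likewise if $v_\tau(X+b)=1$. Otherwise $D_{v_\tau}(X,a,b)=-v_\tau(X+a+b)$. So $D_{v_\tau}$ is $-1$ on critical triples and non-negative elsewhere.
\end{proof}

\section{The One-Dimensional Decomposition}\label{sec:canon}

In this section and the next, the weights lie in $\{1,\dots,W\}$ with $W\ge2$, and $n_k$ is the number of elements of weight $k$. An element of weight one is a \emph{unit}. Let $v(X)=\varphi(w(X))$, where $\varphi:\{0,\dots,T\}\to\mathbb R$ and $\varphi(0)=0$. Write $\Delta\varphi(x)=\varphi(x)-\varphi(x-1)$ and $\Delta^2\varphi(x)=\Delta\varphi(x+1)-\Delta\varphi(x)$.

The classical construction in one variable (see \cite{Ha}) separates the second differences by sign:
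\[
G(x)=\sum_{y=1}^{T-1}\max\{\Delta^2\varphi(y),0\}\,\min\{x,y\},\qquad F=\varphi+G.
\]
Then $\Delta^2G=-\max\{\Delta^2\varphi,0\}$ and $\Delta^2F=\min\{\Delta^2\varphi,0\}$. Both $F$ and $G$ are concave, so $f_0(X)=F(w(X))$ and $g_0(X)=G(w(X))$ form a decomposition of $v$. For a threshold function this is \eqref{eq:obvious}.

\begin{definition}
Let $p\ge1$, $\tau_0=1$ and $\tau_{p+1}=T$. Integers $\tau_1<\dots<\tau_p$ in $[1,T]$ are \emph{turning points} for $\varphi$ if $\Delta\varphi$ is monotone on $\{\tau_\ell,\dots,\tau_{\ell+1}\}$ for each $0\le\ell\le p$. An interval $[x,y]$ \emph{crosses} the turning point $\tau_\ell$ if $x\le\tau_\ell-2$ and $y\ge\tau_\ell+1$.
\end{definition}

A threshold function has the single turning point $\tau$. One turning point also suffices for any sigmoid, by which we mean that $\Delta\varphi$ is first non-decreasing and then non-increasing.

We compare an arbitrary decomposition $(f,g)$ of $v$ with $(f_0,g_0)$ through its \emph{excess}
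\[
h=g-g_0=f-f_0.
\]
The excess has diminishing gains as long as no turning point is crossed.

\begin{lemma}\label{lem:band}
Let $X\subseteq Y\subseteq V-j$. If $[w(X),w(Y+j)]$ crosses no turning point, then $h(j|X)\ge h(j|Y)$.
\end{lemma}
\begin{proof}
Take the largest $\ell\in\{0,\dots,p\}$ with $\tau_\ell-1\le w(X)$. If $\ell<p$, then $w(X)\le\tau_{\ell+1}-2$, and hence $w(Y+j)\le\tau_{\ell+1}$. This last inequality also holds if $\ell=p$. So our interval lies in $[\tau_\ell-1,\tau_{\ell+1}]$.

At the interior integers of the latter interval, $\Delta^2\varphi$ is either always non-negative or always non-positive. Thus $F$ or $G$ is affine on it. If $F$ is, then $f_0(j|X)=f_0(j|Y)$, and the claim follows from $h=f-f_0$ and the submodularity of $f$. If $G$ is, use $h=g-g_0$.
\end{proof}

\section{Exact Optimality for Integer Weights}\label{sec:exact}

Put $L=W(W+3)/2$.

\begin{theorem}\label{thm:main}
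Suppose that $\varphi$ has turning points $\tau_1<\dots<\tau_p$ that lie in $[L,\,T+1-L]$ and are at least $2W$ apart. Suppose also that
\[
n_1\ge n_2\ge\dots\ge n_W\ge2\qquad\text{and}\qquad n_1\ge3pW.
\]
Let $(f,g)$ be any decomposition of $v(X)=\varphi(w(X))$. Then:
\begin{enumerate}
\item[(a)] $M(f)\ge M(f_0)$ and $M(g)\ge M(g_0)$.
\item[(b)] If $p=1$ and $n_1\ge n_2+3W$, then also $R(f)\ge R(f_0)$ and $R(g)\ge R(g_0)$.
\end{enumerate}
\end{theorem}

By linearity we must show $M(h)\ge0$ and $R(h)\ge0$. We make two reductions, neither of which changes these quantities. First, average $f$ and $g$ over all permutations of $V$ that preserve weights. Then $h(X)$ depends only on how many elements of each weight $X$ contains. Second, subtract the modular function $\sum_{j\in X}h(j|V-j)$ from both $f$ and $g$. This keeps the symmetry and gives
\begin{equation}\label{eq:norm}
h(j|V-j)=0\qquad\text{for all }j\in V.
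\end{equation}
We assume both reductions, and the hypotheses of the theorem, in the next two lemmas.

\subsection{A potential that does not increase}

Fix $1\le k\le W$ and disjoint sets $A=\{a_1,\dots,a_k\}$ and $A'=\{a'_1,\dots,a'_k\}$ with $w(a_i)=w(a'_i)=i$. For $A\subseteq Z\subseteq V\setminus A'$, define
\[
\Phi(Z)=\sum_{i=1}^k\bigl[h(a_i|Z-a_i)+h(a'_i|Z)\bigr]
=\sum_{i=1}^k\bigl[h(Z+a'_i)-h(Z-a_i)\bigr].
\]
Near a turning point, Lemma~\ref{lem:band} does not control the individual gains in this sum. The key fact is that it still controls their total.

\begin{lemma}\label{lem:shift}
If $b\notin Z\cup A'$ is a unit, then $\Phi(Z+b)\le\Phi(Z)$.
\end{lemma}
\begin{proof}
The second expression for $\Phi$ gives
\begin{equation}\label{eq:step}
\Phi(Z)-\Phi(Z+b)=\sum_{i=1}^kh(b|Z-a_i)-\sum_{j=1}^kh(b|Z+a'_j).
\end{equation}
All sets involved have weight in $J=[w(Z)-k,\ w(Z)+k+1]$. Two turning points crossed by $J$ would be at most $2k-2$ apart, so $J$ crosses at most one. If it crosses none, Lemma~\ref{lem:band} compares the two sums term by term.

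Otherwise let $\tau$ be the turning point crossed by $J$. A subinterval of $J$ can cross no other. Put $d=\tau-1-w(Z)$, and match each $i\in\{1,\dots,k\}$ with the $j\in\{1,\dots,k\}$ satisfying
\[
j\equiv i+d\pmod k.
\]
This is a bijection. For a matched pair let $X=Z-a_i$ and $Y=Z+a'_j$. It suffices to show that $h(b|X)\ge h(b|Y)$.

\emph{Case $j=i+d$.} The set $K=Z-a_i+a'_j$ has weight exactly $\tau-1$, and $X\subseteq K\subseteq Y$. Neither $[w(X),\tau]$ nor $[\tau-1,w(Y+b)]$ crosses $\tau$. Two applications of Lemma~\ref{lem:band} give $h(b|X)\ge h(b|K)\ge h(b|Y)$.

\emph{Case $j<i+d$.} Here $j\le i+d-k\le d$. So $w(Y+b)\le\tau$, and Lemma~\ref{lem:band} applies directly.

\emph{Case $j>i+d$.} Here $i+d\le j-k\le0$. So $w(X)=\tau-1-d-i\ge\tau-1$, and Lemma~\ref{lem:band} again applies directly.
\end{proof}

Call an integer $x$ \emph{close} if $[x-W,\,x+2W]$ crosses a turning point. This means that $\tau_\ell-2W+1\le x\le\tau_\ell+W-2$ for some $1\le\ell\le p$. There are at most $p(3W-2)$ close integers.

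\begin{lemma}\label{lem:walk}
Suppose that the number of units outside $Z\cup A'$ is at least the number of close integers $x\ge w(Z)$. Then $\Phi(Z)\ge0$.
\end{lemma}
\begin{proof}
We enlarge $Z$ to $V\setminus A'$ one element at a time. While some non-unit remains to be added, we add a non-unit if the current weight is not close, and a unit if it is close. Each close integer is met at most once, so there are enough units. Afterwards we add the remaining units.

Adding a unit does not increase $\Phi$, by Lemma~\ref{lem:shift}. When a non-unit is added at weight $x$, all sets involved have weight in $[x-W,x+2W]$. By Lemma~\ref{lem:band}, none of the $2k$ gains in $\Phi$ increases. Hence $\Phi(Z)\ge\Phi(V\setminus A')$.

Every set in $\Phi(V\setminus A')$ has weight at least $T-k(k+1)/2-k\ge T-L\ge\tau_p-1$. So each of its gains is non-negative, by Lemma~\ref{lem:band} and \eqref{eq:norm}.
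\end{proof}

\subsection{Proof of the main theorem}

We use summation by parts in the following form. If $z_1\ge\dots\ge z_m\ge z_{m+1}=0$, and $d_1+\dots+d_k\ge0$ for every $k\le m$, then
\begin{equation}\label{eq:abel}
\sum_{i=1}^mz_id_i=\sum_{k=1}^m(z_k-z_{k+1})(d_1+\dots+d_k)\ge0.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $h_i$ be the value of $h$ on a singleton of weight $i$. By \eqref{eq:norm}, $M(h)=\sum_in_ih_i$.

Fix $k\le W$ and choose $A,A'$ as above. There are $n_1-2\ge p(3W-2)$ units outside $A\cup A'$, so Lemma~\ref{lem:walk} gives $\Phi(A)\ge0$. Every set in $\Phi(A)$ has weight at most $k(k+1)/2+k\le\tau_1$. By Lemma~\ref{lem:band}, both $h(a_i|A-a_i)$ and $h(a'_i|A)$ are therefore at most $h_i$. It follows that $h_1+\dots+h_k\ge0$. This holds for every $k$, so \eqref{eq:abel} gives $M(h)\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
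Write $\tau=\tau_1$. By \eqref{eq:norm}, $R(h)=h(V)$.

We first find a set $Z$ of weight $\tau-W$ whose multiplicities $z_i$ satisfy
\begin{equation}\label{eq:z}
z_1\ge\dots\ge z_W,\qquad z_1\le n_1-2W,\qquad z_i\le n_i-1\quad(1\le i\le W).
\end{equation}
Let $y_1=n_1-3W+1$, and $y_i=n_i-1$ for $i\ge2$. This sequence is non-increasing, and
\[
\sum_i iy_i=T+2-L-2W\ge\tau-2W+1.
\]
Starting from $\emptyset$, add $y_1$ units, then $y_2$ elements of weight two, and so on, one element at a time. Stop as soon as the weight is at least $\tau-2W+1$. It is then at most $\tau-W$. Adding at most $W-1$ further units makes it exactly $\tau-W$, and \eqref{eq:z} holds.

Next we show that $h(Z)\ge0$. Let $m$ be the largest weight of an element of $Z$. For $i\le m$, let $d_i=h(a|Z-a)$, where $a\in Z$ has weight $i$. By symmetry the choice of $a$ does not matter. For any $k\le m$, \eqref{eq:z} lets us choose $A\subseteq Z$ and $A'\subseteq V\setminus Z$. At least $2W-1$ units lie outside $Z\cup A'$, and exactly $2W-1$ close integers are at least $\tau-W$. So $\Phi(Z)\ge0$ by Lemma~\ref{lem:walk}. Since $w(Z+a'_i)\le\tau$, Lemma~\ref{lem:band} and symmetry give
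\[
h(a'_i|Z)\le h(a'_i|Z-a_i)=d_i.
\]
Thus $2(d_1+\dots+d_k)\ge\Phi(Z)\ge0$ for all $k\le m$. Now build $Z$ one element at a time. Lemma~\ref{lem:band} and \eqref{eq:abel} yield
\[
h(Z)\ge\sum_{a\in Z}h(a|Z-a)=\sum_{i\le m}z_id_i\ge0.
\]

Finally, add $W$ units to $Z$ to obtain a set $S$ of weight $\tau$. If $b$ is one of these units and $X\subseteq S-b$, then
\[
h(b|X)\ge h(b|S-b)\ge h(b|V-b)=0.
\]
Both inequalities come from Lemma~\ref{lem:band}: the first interval ends at $\tau$, and the second starts at $\tau-1$. Hence $h(S)\ge h(Z)$. Every gain in a context containing $S$ is non-negative too, by Lemma~\ref{lem:band} and \eqref{eq:norm}. So $h(V)\ge h(S)\ge0$.
\end{proof}

\subsection{Threshold functions}

We call $(w,\tau)$ \emph{admissible} if $\tau$ is an integer and
\begin{equation}\label{eq:adm}
n_1-3W\ge n_2\ge\dots\ge n_W\ge2,\qquad L\le\tau\le T+1-L.
\end{equation}

\begin{corollary}\label{cor:thr}
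If $(w,\tau)$ is admissible, then $M^*(v_\tau)=T$ and $R^*(v_\tau)=\tau-1$.
\end{corollary}
\begin{proof}
Here $g_0(X)=\min\{w(X),\tau-1\}$ and $W\le\tau-1\le T-W$. So $g_0(j|\emptyset)=w(j)$ and $g_0(j|V-j)=0$. Apply Theorem~\ref{thm:main}.
\end{proof}

For an example, take the weights $1,1,2,2,\dots,W,W$, together with $3W$ further units, and the majority threshold $\tau=\lfloor T/2\rfloor+1$. Then $n=5W$ and $T=W^2+4W\ge2L$, so the pair is admissible. We obtain
\begin{equation}\label{eq:example}
M^*(v_\tau)=W^2+4W\ge n^2/25,\qquad R^*(v_\tau)=\lfloor T/2\rfloor\ge n^2/50.
\end{equation}
The minimum of $v_\tau$ is $0$, and the left side of \eqref{eq:additive} equals $-R(g)$. So that bound is off by at least $n^2/50$ for every decomposition of this weighted majority. No threshold function is worse by more than a constant factor: $g(X)=-\binom{|X|}2$ always satisfies Lemma~\ref{lem:crit}, and has mass $n(n-1)$.

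\section{Bounds for Real Weights}\label{sec:real}

We now allow arbitrary positive real weights.

\subsection{An upper bound for all positive weights}

When few elements are light, it is cheaper to handle them with pairwise terms.

\begin{theorem}\label{thm:upper}
For all positive weights and all $\tau,s>0$,
\[
M^*(v_\tau)\le\frac{2T}s+2n\,\bigl|\{j:w(j)<s\}\bigr|.
\]
\end{theorem}
\begin{proof}
Let $\theta=\tau-s/2$, and let $E$ be the set of pairs that contain an element of weight less than $s$. Take $g=g_1+g_2$, where
\[
g_1(X)=\frac2s\bigl(\min\{w(X),\theta\}-\min\{0,\theta\}\bigr),\qquad
g_2(X)=-|\{e\in E:e\subseteq X\}|.
\]
Both functions are submodular. The gains of $j$ under $g_1$ lie in $[0,2w(j)/s]$, so $M(g_1)\le2T/s$. Also $M(g_2)=2|E|$. It remains to check the condition of Lemma~\ref{lem:crit}.

Let $(X,a,b)$ be critical. If $\{a,b\}\in E$, then $D_{g_2}(X,a,b)=1$. Otherwise $w(a),w(b)\ge s$, so $\theta-w(X)\ge s/2$ and $w(X+a+b)-\theta\ge s/2$. In this case
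\[
D_{g_1}(X,a,b)=\frac2s\min\bigl\{w(a),\ w(b),\ \theta-w(X),\ w(X+a+b)-\theta\bigr\}\ge1.\qedhere
\]
\end{proof}

This shows that Theorem~\ref{thm:main}(a) needs order $W$ units. Let every weight $1,\dots,W$ have the same multiplicity $\mu$, and let $\tau\in[L,T+1-L]$ be an integer. The decomposition \eqref{eq:obvious} has mass $T$, which is optimal if $\mu\ge3W$. If $\mu\le W/24$, taking $s=4$ gives $M^*(v_\tau)\le T/2+6\mu^2W<T$.

\subsection{A matching lower bound for random weights}

The matching argument tolerates weights that are only approximately evenly spaced.

\begin{lemma}\label{lem:approx}
Let $u>0$, and let $N,r,m$ be positive integers with $m\le N/32$. Suppose that $V$ contains disjoint sets $A_1,\dots,A_N,B,U$ with the following properties, where $A=\bigcup_iA_i$:
\begin{enumerate}
\item[(i)] $A_i$ has $2r$ elements, each of weight in $[(N+i-1)u,\,(N+i)u)$;
\item[(ii)] $B$ has $m$ elements, each of weight in $[3u,4u]$;
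\item[(iii)] $|w(U)+w(A)/2-\tau|\le Nu/8$.
\end{enumerate}
Then $R^*(v_\tau)\ge mrN/16$.
\end{lemma}
\begin{proof}
Take any decomposition. After replacing $g$ by $g'$, we may assume that $g$ is non-decreasing and $g(V)=R(g)$.

Sort each $A_i$ by weight and split it into $r$ consecutive pairs. The weight differences within the pairs of $A_i$ sum to at most $u$. So every set $Z$ consisting of one element from each of the $rN$ pairs satisfies $|w(Z)-w(A)/2|\le Nu/2$. Choose such a $Z$ to maximize $g(U\cup Z)$. Write $B=\{b_1,\dots,b_m\}$, and put
\[
Y_t=U\cup Z\cup\{b_1,\dots,b_t\},\qquad
\Psi_t=\sum_{a\in Z}g(a|Y_t-a)+\sum_{c\in A\setminus Z}g(c|Y_t).
\]
Clearly $\Psi_m\ge0$. If $c$ is paired with $a\in Z$, then submodularity and the choice of $Z$ give $g(c|Y_0)\le g(c|Y_0-a)\le g(a|Y_0-a)$. Therefore
\[
\Psi_0\le2\sum_{a\in Z}g(a|Y_0-a)\le2\bigl(g(Y_0)-g(U)\bigr)\le2R(g).
\]
It suffices to prove that $\Psi_{t-1}-\Psi_t\ge rN/8$ for each $t$.

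Let $Y=Y_{t-1}$ and $b=b_t$. Since $|Z|=|A\setminus Z|$, we have, as in \eqref{eq:step},
\[
\Psi_{t-1}-\Psi_t=\sum_{a\in Z}g(b|Y-a)-\sum_{c\in A\setminus Z}g(b|Y+c).
\]
Under any bijection between $Z$ and $A\setminus Z$, each matched pair contributes a non-negative amount. Put $x=\tau-w(Y)$ and $d=\lfloor x/u\rfloor-1$. Then $|x|\le Nu/8+Nu/2+4um\le3Nu/4$, so $|d|\le3N/4+2$. Hence at least $N/4-2\ge N/8$ indices $i$ have both $i$ and $i+d$ in $\{1,\dots,N\}$. For each such $i$, match the $r$ elements of $A_i\cap Z$ with the $r$ elements of $A_{i+d}\setminus Z$. Match the remaining elements arbitrarily.

Let $(a,c)$ be one of the former pairs, and put $X=Y-a$. Then
\[
x-3u<(d-1)u<w(c)-w(a)<(d+1)u\le x,
\]
so $\tau-3u<w(X+c)<\tau$. Since $3u\le w(b)\le w(c)$, the triple $(X,c,b)$ is critical. By Lemma~\ref{lem:crit}, this pair contributes
\[
g(b|X)-g(b|Y+c)\ge g(b|X)-g(b|X+c)\ge1.
\]
There are at least $rN/8$ such pairs.
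\end{proof}

\begin{theorem}\label{thm:random}
Fix $\alpha>0$, $\rho\in(0,1/2]$, and a distribution on $(0,\infty)$ with finite mean. Suppose that on some interval $(0,x_0]$ it has a density lying between two positive multiples of $x^{\alpha-1}$. Draw the $n$ weights independently from it. There are constants $c_1,c_2>0$ such that, with probability tending to one, every $\tau\in[\rho T,(1-\rho)T]$ satisfies
\[
c_1\,n^{1+\frac1{1+\alpha}}\le R^*(v_\tau)\le M^*(v_\tau)\le c_2\,n^{1+\frac1{1+\alpha}}.
\]
\end{theorem}
\begin{proof}
Put $\beta=1/(1+\alpha)$, so that $1-\alpha\beta=\beta$. The statements below about the sample hold with probability tending to one, and do not involve $\tau$. Since the mean is finite, $T/n$ converges to it and the largest weight is $o(n)$.

For the upper bound take $s=n^{-\beta}$ in Theorem~\ref{thm:upper}. The number of weights below $s$ is binomial with mean $\Theta(n^\beta)$, so it is $O(n^\beta)$.

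For the lower bound let $N=\lceil n^\beta\rceil$ and $u=x_0/(2N)$. The $N$ intervals in Lemma~\ref{lem:approx}(i) partition $[x_0/2,x_0)$, and each receives $\Theta(n^{1-\beta})$ weights in expectation. The interval $[3u,4u]$ receives $\Theta(nu^\alpha)=\Theta(N)$ in expectation. Take a small constant $\epsilon\in(0,1/32]$. By Chernoff bounds and a union bound, we can choose $A_1,\dots,A_N$ and $B$ with $r=\lfloor\epsilon n/N\rfloor$ and $m=\lfloor\epsilon N\rfloor$. For small enough $\epsilon$ we also have
\[
w(A\cup B)\le2\epsilon nx_0+x_0/16\le\rho T.
\]

It remains to find $U$. The target $y=\tau-w(A)/2$ lies in $[0,\,T-w(A\cup B)]$. Let $S$ consist of the elements with weight in $[x_0/32,x_0/16]$. For large $n$ it is disjoint from $A\cup B$, and $w(S)=\Omega(n)$ exceeds every single weight. Let $U_0$ be a maximal subset of $V\setminus(A\cup B\cup S)$ of weight at most $y$. Either $U_0$ is that whole set, or $y-w(U_0)$ is less than some single weight. In both cases $0\le y-w(U_0)\le w(S)$. Adding elements of $S$ one at a time, we reach a set $U$ with $|w(U)-y|\le x_0/16=Nu/8$. Lemma~\ref{lem:approx} now gives $R^*(v_\tau)=\Omega(nN)$.
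\end{proof}

Uniform weights on $(0,1)$, exponential weights and half-normal weights all have $\alpha=1$, so their optimal size is $\Theta(n^{3/2})$. As $\alpha$ varies, every exponent strictly between $1$ and $2$ occurs.

\section{Mutual Information and Secret Sharing}\label{sec:ss}

Let $C$ and $(\xi_j)_{j\in V}$ be random variables with finitely many values, where $H(C)>0$. Let $0\le\delta<1/3$. We say that these variables \emph{realize $(w,\tau)$ with error $\delta$} if
\[
I(\xi_X;C)\le\delta H(C)\ \text{ when }w(X)<\tau,\qquad
I(\xi_X;C)\ge(1-\delta)H(C)\ \text{ when }w(X)\ge\tau.
\]
The case $\delta=0$ is a perfect secret sharing scheme. No linearity or computational efficiency is assumed. The sum $\sum_jH(\xi_j)$ is a lower bound on the total length of the shares, and $H(\xi_V|C)$ is a lower bound on the randomness used to produce them.

The next lemma is the usual entropy method (see \cite{Cs97}) in our notation.

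\begin{lemma}\label{lem:entropy}
Every realization of $(w,\tau)$ with error $\delta$ satisfies
\[
\sum_jH(\xi_j)\ge(1-3\delta)\,M^*(v_\tau)\,H(C),\qquad
H(\xi_V|C)\ge(1-3\delta)\,R^*(v_\tau)\,H(C).
\]
\end{lemma}
\begin{proof}
The functions $f(X)=H(\xi_X)$ and $g(X)=H(\xi_X|C)$ are submodular, and their difference is $v(X)=I(\xi_X;C)$. On a critical triple,
\[
D_g=D_f-D_v\ge v(X+a+b)+v(X)-v(X+a)-v(X+b)\ge(1-3\delta)H(C).
\]
By Lemma~\ref{lem:crit}, $g/((1-3\delta)H(C))$ is the subtracted function in a decomposition of $v_\tau$. Since $g$ is non-decreasing, $M(g)\le\sum_jH(\xi_j|C)\le\sum_jH(\xi_j)$ and $R(g)\le H(\xi_V|C)$.
\end{proof}

In Shamir's scheme \cite{Sh}, the dealer draws a uniform polynomial of degree less than $\tau$ over a field with $q>T$ elements. The secret is its value at $0$. Party $j$ receives its values at $w(j)$ points, and all $T$ points are distinct and non-zero.

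\begin{theorem}\label{thm:shamir}
Let $(w,\tau)$ be admissible in the sense of \eqref{eq:adm}. Every realization with error $\delta<1/3$ satisfies
\[
\sum_jH(\xi_j)\ge(1-3\delta)\,T\,H(C),\qquad
H(\xi_V|C)\ge(1-3\delta)(\tau-1)\,H(C).
\]
For $\delta=0$, Shamir's scheme attains both bounds with equality.
\end{theorem}
\begin{proof}
The bounds follow from Lemma~\ref{lem:entropy} and Corollary~\ref{cor:thr}. In Shamir's scheme, the values at any $\tau$ distinct points are independent and uniform, and they determine the polynomial. So the scheme is perfect, with $H(C)=\log q$, $H(\xi_j)=w(j)\log q$ and $H(\xi_V|C)=(\tau-1)\log q$.
\end{proof}

\begin{corollary}
Fix $\rho\in(0,1/2)$. The following bounds hold for all perfect schemes. They hold for error $\delta<1/3$ after multiplication by $1-3\delta$.
\begin{enumerate}
\item[(a)] For the weighted majority in \eqref{eq:example}, the average share has entropy at least $(n/25)H(C)$, and $H(\xi_V|C)\ge(n^2/50)H(C)$.
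\item[(b)] Let the weights be independent and uniform on $\{1,\dots,W\}$, where $2\le W=o(\sqrt n)$. With probability tending to one, every integer threshold $\tau\in[\rho T,(1-\rho)T]$ requires $\sum_jH(\xi_j)\ge(1-o(1))\,T\,H(C)$ and $H(\xi_V|C)\ge(\tau-1)H(C)$.
\item[(c)] For the weights and thresholds of Theorem~\ref{thm:random}, with probability tending to one, the average share must have entropy $\Omega(n^{1/(1+\alpha)})H(C)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Parts (a) and (c) follow from Lemma~\ref{lem:entropy}, together with \eqref{eq:example} and Theorem~\ref{thm:random} respectively.

For (b), Chernoff bounds give $n_k=(1+o(1))n/W$ uniformly in $k$, with probability tending to one. Let $\mu=\min_kn_k$, so that $W=o(\mu)$. Keep $\mu$ units and $\mu-3W$ parties of every other weight. The retained parties have total weight $(1-o(1))T$, and $L=o(T)$. For large $n$, their weights therefore form an admissible pair with $\tau$. Their shares realize this pair, so Theorem~\ref{thm:shamir} applies.
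\end{proof}

\section{Discussion}

For admissible weights, no submodular functions improve on the one-dimensional decomposition of a threshold or a sigmoid, in either mass or range. This determines the best additive guarantee available from \eqref{eq:additive}. It is a statement about that method, and not a hardness result for minimization. The same argument determines the optimal total share size and randomness of the corresponding secret sharing problem. The linear growth per party is the most that submodularity and monotonicity alone can prove \cite{Cs97}.

We have not determined $M^*$ or $R^*$ for every weight vector, and our exact result for the range covers only one turning point. The exact secret sharing bound concerns the sum of the shares, and leaves open the best size of the largest share. Finally, the decomposition in Theorem~\ref{thm:upper} is not shown to come from random variables. We do not know whether uniformly random real weights admit a scheme with total share size $O(n^{3/2})$ times the secret.

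\end{document}
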